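# A max-plus based fundamental solution of quasi-polynomial size for linear regulator problems with a maximum of quadratics as running payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where the running payoff of a linear regulator problem is quadratic, its max-plus fundamental solution is a single quadratic function, computable by time index doubling. Where the running payoff is a maximum of $\nu$ quadratic forms, one quadratic arises for every switching signal, and published error estimates call for exponentially many in $1/\varepsilon$ to reach accuracy $\varepsilon$. In this paper, it is shown that $\exp(O(\log^{3\nu+1}(1/\varepsilon)))$ explicitly listed quadratics suffice for fixed $\nu$. The dynamics are assumed to be unswitched and exponentially stable, the data to be bounded in norm, and a strict gain condition to hold. The bound is independent of the state and input dimensions, the horizon, and the sampling period. It follows from a dimension-free bound on the number of switches needed to follow an optimal trajectory. Examples in the same class require $\exp(\log^{\nu-o(1)}(1/\varepsilon))$ quadratics, however these are chosen. For each $\nu\ge2$, the worst-case size is thus quasi-polynomial, with a power of the logarithm that grows linearly in $\nu$.

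## I. Introduction

The linear quadratic regulator problem is tractable because dynamic programming maps quadratic functions to quadratic functions. Zhang and Dower [1], building on McEneaney [2], showed that much of this tractability survives a non-quadratic *terminal* payoff. The dynamic programming evolution operator is represented by a quadratic max-plus kernel, or fundamental solution, that does not depend on the terminal payoff. On horizon $K$, this kernel is obtained in $O(\log K)$ matrix operations. The construction requires the *running* payoff to be quadratic.

The natural max-plus generalization of a quadratic running payoff is a maximum of $\nu$ quadratic forms. The resulting optimization problem is not concave, and its fundamental solution is a maximum of $\nu^K$ quadratics, one for each switching signal. Problems of this type, in which the dynamics may also switch, are the subject of McEneaney's curse-of-dimensionality-free method [3]. Its cost is cubic in the state dimension $n$, but the number of quadratics grows rapidly as the error $\varepsilon$ is reduced. This growth is known as the curse-of-complexity. The analysis of McEneaney and Kluberg [4] yields $\nu^{O(1/\varepsilon^3)}$ quadratics. Qu [5] improved this to $\nu^{O(\log(1/\varepsilon)/\varepsilon)}$, under different technical assumptions. Enumerating the signals on a time grid remains exponential in a power of $1/\varepsilon$ for any fixed order of convergence. Gaubert, McEneaney and Qu [6] showed that quadratics with a common Hessian must in general number at least of order $\varepsilon^{-n/2}$, and asked to what extent max-plus methods can attenuate the curse-of-dimensionality. Pruning and semidefinite programming techniques for keeping the number of quadratics small are developed in [6], [7], [8].

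In this paper, the curse-of-complexity is shown to be only quasi-polynomial where the dynamics are linear and only the payoff switches. Fix $\nu$ and the constant in the norm, stability and gain conditions of Assumption 2.1, and write $L\doteq\log(1/\varepsilon)$. Theorem 4.1 shows that signals with $O(L^{3\nu})$ switches suffice for accuracy $\varepsilon$. The fundamental solution is consequently approximated by a maximum of $\exp(O(L^{3\nu+1}))$ quadratics, each computable by doubling. No restriction is placed on the dimension, the horizon, or the ranks of the input matrix and the Hessians. The bound is also uniform in the sampling period, which is the main difficulty, and so extends to the continuous time infinite horizon problem of [3], [5] with unswitched dynamics (Theorem 5.1). Conversely, Theorem 6.2 provides problems, of dimension growing with $L$, for which every approximation by a maximum of quadratics needs $\exp(L^{\nu-o(1)})$ terms. These results concern rates of growth, and the constants obtained are not of practical size.

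The upper bound rests on the observation that a globally optimal trajectory cannot cross a convex kink of the payoff slowly. It must cross at a speed bounded below in terms of the controllability Gramian, and this speed dominates the effect of nearby switches. Bounds on the number of switches of a given finite dimensional system go back to Sussmann [9], and second order conditions were used for this purpose by Agrachev and Gamkrelidze [10]. Such bounds depend on the system. To remove this dependence, a triangular reduction in the manner of Pólya [11] and [9] is combined with a discrete form of the vector Rolle theorem of Khovanskii and Yakovenko [12], see also [13].

Section II sets out the problem class and its fundamental solution. Section III bounds the switching of optimal trajectories. Section IV derives the approximation theorem and a computational method, and Section V treats the infinite horizon. Section VI contains the examples, including the lower bound, and Section VII concludes. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\Delta f_k\doteq f_{k+1}-f_k$. Intervals of time indices consist of integers. The positive constants $C,c$, and those implied by $O(\cdot)$, may change from line to line. Unless otherwise stated, they depend only on $\nu$ and the constant $\alpha$ of Assumption 2.1.

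## II. Linear regulator problems with non-quadratic running payoff

### A. Optimal control problem

Consider the linear system
$$x_{k+1}=Ax_k+Bw_k,\qquad x_0=x,\qquad A=I+hF,\quad B=hG, \tag{1}$$
with state $x_k\in\mathbb R^n$, input $w_k\in\mathbb R^m$, $m\le n$, and sampling period $h\in(0,1]$. The value function on horizon $K$ with terminal payoff $\Psi:\mathbb R^n\to\mathbb R$ is
$$W_K(x)\doteq\sup_w\Big\{h\sum_{k=0}^{K-1}\big(V(x_k)-\tfrac12|w_k|^2\big)+\Psi(x_K)\Big\}, \tag{2}$$
in which the gain parameter has been absorbed into $G$, and
$$V(x)\doteq\max_{1\le j\le\nu}q_j(x),\qquad q_j(x)\doteq\tfrac12x^T\Phi_jx,\qquad \Phi_j=\Phi_j^T. \tag{3}$$

**Assumption 2.1.** *For a given $\alpha\in(0,1)$:*

*(i) $\|F\|,\|G\|,\|\Phi_j\|\le1$;*

*(ii) $\|A^k\|\le\alpha^{-1}e^{-\alpha hk}$ for $0\le k\le K$;*

*(iii) $\sum_{k<K}2V(x_k)\le(1-\alpha)\sum_{k<K}|w_k|^2$ for every input, where $x_0=0$.*

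**Remark 2.2.** Condition (i) fixes the unit of time, via the substitution $(h,F,G,\Phi_j,w)\mapsto(\lambda h,F/\lambda,G/\sqrt\lambda,\Phi_j/\lambda,w/\sqrt\lambda)$. Condition (iii) is inherited by shorter horizons, as an input may be preceded by zeros. Neither controllability nor definiteness of $\Phi_j$ is required. Linear and constant terms in $q_j$ may be included by appending a constant state. In that case $\alpha$, and hence every constant below, also depends on the duration $hK$.

### B. Max-plus fundamental solution and switching signals

Fix $M=M^T$ with $0\le M\le\alpha^{-1}I$, and define the basis functions
$$\psi(x,z)\doteq z^Tx-\tfrac12x^TMx. \tag{4}$$
The cases $M=0$ and $M>0$ give, up to reparametrization, the convex and semiconvex bases of [1]. Let $\mathrm S_K(x,z)$ denote the value (2) with terminal payoff $\psi(\cdot,z)$. If $\Psi+\frac12x^TMx$ is convex, then $\Psi=\sup_z\{\psi(\cdot,z)+\widehat\Psi(z)\}$ for a dual function $\widehat\Psi$. Exchanging suprema yields
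$$W_K(x)=\sup_z\{\mathrm S_K(x,z)+\widehat\Psi(z)\}. \tag{5}$$
Thus $\mathrm S_K$ is a max-plus fundamental solution.

A *signal* is a sequence $\sigma\in\{1,\dots,\nu\}^K$. It has a *switch* at $k$ if $\sigma_k\ne\sigma_{k+1}$. Let $J^\sigma(w)$ be the payoff in (2), with $q_{\sigma_k}(x_k)$ in place of $V(x_k)$ and $\psi(\cdot,z)$ in place of $\Psi$. With $\mathrm S_K^\sigma(x,z)\doteq\sup_wJ^\sigma(w)$,
$$\mathrm S_K=\max_\sigma\mathrm S_K^\sigma . \tag{6}$$

### C. Extremals

The following turnpike estimate is obtained by the weighting argument of Combes and Thomas [14].

**Lemma 2.3.** *For every signal $\sigma$, $J^\sigma$ is strictly concave and $\mathrm S^\sigma_K$ is a quadratic form in $(x,z)$. The maximizer is $w_k=G^Tp_{k+1}$, where the extremal $(x_k,p_k)$ is the unique solution of*
$$x_{k+1}=Ax_k+hGG^Tp_{k+1},\qquad p_k=A^Tp_{k+1}+h\Phi_{\sigma_k}x_k, \tag{7}$$
*with $x_0=x$ and $p_K=z-Mx_K$. There exists $\beta>0$, depending only on $\alpha$, such that*
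$$|x_k|+|p_k|\le C\big(e^{-\beta hk}|x|+e^{-\beta h(K-k)}|z|\big). \tag{8}$$

*Proof:* Equip the inputs with the inner product $\langle w,w'\rangle\doteq h\sum_lw_l^Tw'_l$, and write $x_k=A^kx+\mathcal T_kw$. The adjoint satisfies $(\mathcal T_k^*v)_l=G^T(A^T)^{k-1-l}v$ for $l<k$, and vanishes for $l\geq k$. Then $J^\sigma(w)=\text{const}+\langle b,w\rangle-\frac12\langle w,\mathcal H^\sigma w\rangle$, where
$$\mathcal H^\sigma=I-h\sum_{k<K}\mathcal T_k^*\Phi_{\sigma_k}\mathcal T_k+\mathcal T_K^*M\mathcal T_K,\qquad b=h\sum_{k<K}\mathcal T_k^*\Phi_{\sigma_k}A^kx+\mathcal T_K^*(z-MA^Kx).$$
By (iii), $\mathcal H^\sigma\ge\alpha I$. As (7) restates $\mathcal H^\sigma w=b$, only (8) remains to be shown.

By (ii), the $(l,l')$ block of $\mathcal H^\sigma-I$ has norm at most $Che^{-\alpha h|l-l'|}$, and $|b_l|\le C(e^{-\alpha hl}|x|+e^{-\alpha h(K-l)}|z|)$. Let $\Omega$ be either $\operatorname{diag}(e^{\beta hl})$ or $\operatorname{diag}(e^{\beta h(K-l)})$, with $\beta\le\alpha/2$. Bounding row and column sums gives
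$$\|\mathcal H^\sigma\|\le C,\qquad\|\Omega\mathcal H^\sigma\Omega^{-1}-\mathcal H^\sigma\|\le C\beta. \tag{9}$$
Select $\beta$ so that the last quantity is at most $\alpha/2$. Then $\|\Omega w\|\le(2/\alpha)\|\Omega b\|$.

By linearity, the cases $z=0$ and $x=0$ may be treated separately. They give $h\sum_le^{2\beta hl}|w_l|^2\le C|x|^2$ and $h\sum_le^{2\beta h(K-l)}|w_l|^2\le C|z|^2$ respectively. The bound on $x_k$ follows from (ii) and the Cauchy–Schwarz inequality. The bound on $p_k$ follows by summing the second recursion in (7). ∎

## III. Switching structure of optimal trajectories

In this section, fix $(x,z)$ with $|x|^2+|z|^2=1$, a signal $\sigma$ attaining the maximum in (6), its extremal $(x_k,p_k)$, and its optimal input $w^*$. By (8), $|x_k|+|p_k|\le C$. Also fix an integer $d\ge3$, and set $\eta\doteq2^{-d}$.

### A. A gap at the switching surfaces

Global optimality forces the active quadratic to exceed the others by a definite amount.

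**Lemma 3.1.** *Let $0\le k<K$, $i=\sigma_k$, $1\le j\le\nu$, and $v\doteq(\Phi_i-\Phi_j)x_k$. Then*
$$q_i(x_k)-q_j(x_k)\ge c\,h^2\sum_{l=0}^{k-1}|G^T(A^T)^lv|^2 .$$
*In particular, $q_{\sigma_k}(x_k)=V(x_k)$.*

*Proof:* Let $\sigma'$ be obtained from $\sigma$ by replacing $\sigma_k$ with $j$. At $w^*$, the function $J^{\sigma'}$ has value $\mathrm S_K(x,z)-h(q_i-q_j)(x_k)$ and gradient $-h\mathcal T_k^*v$. By (9), its maximum exceeds this value by at least $ch^2\|\mathcal T_k^*v\|^2$. That maximum is at most $\mathrm S_K(x,z)$, while $\|\mathcal T_k^*v\|^2=h\sum_{l<k}|G^T(A^T)^lv|^2$. ∎

The Gramian in Lemma 3.1 may be arbitrarily ill-conditioned. It is therefore replaced by a norm in which the dynamics have a controlled rate. Markov's inequality [15] is used for this purpose: a polynomial $g$ of degree at most $d$ on a real interval of length $l$ satisfies $\max|g'|\le(2d^2/l)\max|g|$. By projection, this also holds for vector valued polynomials.

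Given an integer $N$ such that
$$N\ge8d^2,\qquad \eta\le\tau\doteq hN\le\tfrac14, \tag{10}$$
define
$$\Lambda\doteq\frac{4d^2}{\tau},\qquad R\doteq\Big(\eta^2I+\sum_{b\ge0}\Lambda^{-2b}F^bGG^T(F^T)^b\Big)^{1/2}. \tag{11}$$

**Lemma 3.2.** *The matrix $R$ satisfies $\|R\|\le2$, $\|R^{-1}G\|\le1$ and $\|RF^TR^{-1}\|\le\Lambda$. For $N<k<K$, $i=\sigma_k$, and any $j$,*
$$q_i(x_k)-q_j(x_k)\ge c\,\frac h\Lambda\big(|R(\Phi_i-\Phi_j)x_k|^2-C\eta^2\big). \tag{12}$$

*Proof:* The norm bounds follow from $|Rv|^2=\eta^2|v|^2+\sum_b\Lambda^{-2b}|G^T(F^T)^bv|^2$.

Given $v$, define the polynomial $g(l)\doteq\sum_{b<d}\binom lbh^bG^T(F^T)^bv$. Let $\bar g$ be the maximum of $|g|$ on the real interval $[0,N]$. For integers $0\le l\le N$, the binomial theorem gives
$$|g(l)-G^T(A^T)^lv|\le\sum_{b\ge d}\frac{\tau^b}{b!}|v|\le\eta|v| .$$
For $b<d$, the vector $h^bG^T(F^T)^bv=\Delta^bg(0)$ is an average of values of $g^{(b)}$ on $[0,b]$. Hence $\Lambda^{-b}|G^T(F^T)^bv|\le2^{-b}\bar g$ by Markov's inequality. For $b\ge d$, the same quantity is at most $2^{-b}|v|$. Consequently,
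$$|Rv|^2\le2\bar g^2+3\eta^2|v|^2.$$
Again by Markov's inequality, $|g|\ge\bar g/2$ on a subinterval of $[0,N]$ of length $N/(4d^2)\ge2$. This subinterval contains at least $N/(8d^2)$ integers, so that
$$h\sum_{l=0}^N|G^T(A^T)^lv|^2\ge\frac1{2\Lambda}\Big(\frac{\bar g^2}8-\eta^2|v|^2\Big).$$
Inequality (12) follows from Lemma 3.1, as $|v|\le C$ there. ∎

### B. Oscillation of a system perturbed by its own output

The right-hand side of (12) is useful only on intervals where it varies little. The next lemma provides such intervals, and their number does not depend on any dimension.

**Lemma 3.3.** *There exists an absolute constant $c_0>0$ with the following property. Let $H,\Pi$ be matrices with $\|H\|\le\frac12$, $\|\Pi\|\le1$. Let $\zeta_0,\dots,\zeta_\ell$ satisfy $|\zeta_k|\le1$ and*
$$\zeta_{k+1}=\zeta_k+\theta(H\zeta_k+e_k),\qquad y_k=\Pi\zeta_k,\qquad|e_k|\le|y_k|,$$
*where $\theta>0$ and $\theta\ell\le c_0$. Then, for any $\delta\in(0,1)$, $[0,\ell]$ can be partitioned into $O(d^2/\delta)$ intervals $[k_0,k_1]$, on each of which*
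$$(k_1-k_0)|\Delta y_k|\le\delta(|y_{k_0}|+\eta),\qquad k_0\le k<k_1 .$$

*Proof:* All constants in this proof are absolute. Assume $\ell\ge1$, so that $\theta\le c_0$.

*1) Reduction to a chain.* Write $e_k=E_ky_k$ with $\|E_k\|\le1$. Set $u^j_k\doteq\Pi H^j\zeta_k$, so that $|u^j_k|\le2^{-j}$. The stacked vector $u_k=(u_k^0,\dots,u_k^{d-1})$ satisfies
$$u_{k+1}=(I+\theta D_k)u_k+\theta(0,\dots,0,u^d_k).$$
Here $D_k$ has identity blocks on the superdiagonal, the blocks $\Pi H^jE_k$ in the first column, and zeros elsewhere. Thus $\|D_k\|\le3$.

Let $X_0=I$ and $X_{k+1}=(I+\theta D_k)X_k$. Let $X_k^{[j]}$ be the leading submatrix of $X_k$ with block indices $0,\dots,j$. Uniformly in $j$, $X_k^{[j]}=I+O(c_0)$ and $\Delta X_k^{[j]}=O(\theta)$. For small $c_0$, block elimination therefore gives $\mathcal L_kX_k=\mathcal U_k$, where $\mathcal L_k$ is block lower triangular with identity diagonal, and $\mathcal U_k$ is block upper triangular.

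Block row $j$ of $\mathcal L_k$ is $[-X_k^{j,<j}(X_k^{[j-1]})^{-1},\ I,\ 0]$, which has norm at most $2$. The $j$th diagonal block $Q_k^j$ of $\mathcal U_k$ is a Schur complement, so $(Q_k^j)^{-1}$ is the last diagonal block of $(X_k^{[j]})^{-1}$. Hence
$$Q_k^j=I+O(c_0),\qquad Q^j_{k+1}(Q_k^j)^{-1}=I+O(\theta).$$

Now $\mathcal L_{k+1}(I+\theta D_k)\mathcal L_k^{-1}=\mathcal U_{k+1}\mathcal U_k^{-1}$. The right-hand side is block upper triangular. The left-hand side has $\theta I$ on the superdiagonal and zeros above it. So, with $v_k\doteq\mathcal L_ku_k$ and $v_k^d\doteq u_k^d$,
$$v^j_{k+1}=Q^j_{k+1}(Q_k^j)^{-1}v_k^j+\theta v_k^{j+1}\quad(0\le j<d),\qquad v_k^0=y_k,\qquad|v_k^j|\le3 .$$
Append a positive scalar coordinate by setting $U_k^j\doteq(v_k^j,\ 2^{j-d}(1+2\theta)^k)$, and extend $Q_k^j$ by the identity on this coordinate. Then
$$U^j_{k+1}=Q^j_{k+1}(Q_k^j)^{-1}U_k^j+\theta U_k^{j+1},\qquad2^{j-d}\le|U_k^j|\le4. \tag{13}$$

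*2) Total turning.* Let $\Theta_j\doteq\sum_{k<\ell}\angle(U_k^j,U^j_{k+1})$. As $|U_k^{d-1}|\ge\frac12$, (13) gives $\Theta_{d-1}=O(1)$.

For $j\le d-2$, denote the first term on the right of (13) by $\widehat U$, so that $\angle(U^j_k,\widehat U)=O(\theta)$. The vector $U^j_{k+1}$ is a positive combination of $\widehat U$ and $U_k^{j+1}$, which lie in a common open half-space. Hence
$$\angle(\widehat U,U^j_{k+1})+\angle(U^j_{k+1},U_k^{j+1})=\angle(\widehat U,U_k^{j+1}).$$
With $\phi_k\doteq\angle(U_k^j,U_k^{j+1})$, the triangle inequality for angles yields
$$\angle(U_k^j,U^j_{k+1})\le\phi_k-\phi_{k+1}+\angle(U_k^{j+1},U^{j+1}_{k+1})+O(\theta).$$
Summation gives the Rolle type inequality $\Theta_j\le\Theta_{j+1}+O(1)$, cf. [12]. Thus $\Theta_1+\Theta_2=O(d)$.

*3) Partition.* Cut $[0,\ell]$ into $O(d)$ intervals, on each of which $U_k^1$ and $U_k^2$ remain within angle $\frac1{10}$ of fixed unit vectors $g^0$ and $g^1$ respectively. On one such interval, for $j=0,1$, set $Z_k^j\doteq(Q_k^j)^{-1}U_k^j$ and $f_k^j\doteq(g^j)^TZ_k^j$. By (13), $\Delta Z_k^j=\theta(Q^j_{k+1})^{-1}U_k^{j+1}$. For small $c_0$, it follows that $|\Delta Z_k^j|\le2\Delta f_k^j$. In particular, $f^j$ is increasing, with values in $[-5,5]$.

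Given $\delta'\le\frac14$, divide $[-5,5]$ into $O(d/\delta')$ cells, such that the cell containing any $f$ has length at most $\delta'\max(\eta,|f|)$. Cut again whenever $f^0$ or $f^1$ changes cell, or $\lfloor\theta k/\delta'\rfloor$ changes. This produces $O(d^2/\delta')$ intervals in total. As $|Z_k^j|\ge\eta$, each of them satisfies
$$\sum_{k_0\le k<k_1}|\Delta Z_k^j|\le2\delta'|Z^j_{k_0}|\quad(j=0,1),\qquad\theta(k_1-k_0)\le\delta'.$$
The case $j=1$ shows that the numbers $|Z_k^1|$, and hence the numbers $|\Delta Z_k^0|$, agree up to a constant factor on the interval. The case $j=0$ then gives $(k_1-k_0)|\Delta Z_k^0|=O(\delta')|Z^0_{k_0}|$.

Finally, $|\Delta y_k|\le|\Delta U_k^0|\le2|\Delta Z_k^0|+O(\theta)|Z_k^0|$, and $|Z_k^0|=O(|y_{k_0}|+\eta)$. The assertion follows on taking $\delta'$ to be a small multiple of $\delta$. ∎

### C. Switching on a short window

**Theorem 3.4.** *There exists $c_1>0$, depending only on $\alpha$ and $\nu$, with the following property. Let $N$ satisfy (10), and let $\mathcal I=[k',k'']\subset[N+1,K-1]$ satisfy $h(k''-k')\le c_1/\Lambda$. Suppose that $\sigma$ takes at most $r$ values on $\mathcal I$. Then there exists a signal $\hat\sigma$ on $\mathcal I$, consisting of at most $(Cd^3)^{r-1}$ constant segments, such that*
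$$V(x_k)-q_{\hat\sigma_k}(x_k)\le C\eta,\qquad k\in\mathcal I. \tag{14}$$

*Proof:* Induction on $r$ is used. If $\sigma$ is constant on $\mathcal I$, take $\hat\sigma=\sigma$. Otherwise $k''>k'$, so that $h\Lambda\le c_1$. Let $\mathcal J$ be the set of values of $\sigma$ on $\mathcal I$, labelled so that $1\in\mathcal J$. The constants $C$ in steps 1 and 2 do not depend on $c_1$, provided that it is small.

*1) Division into pieces.* Define
$$y_k^{ij}\doteq R(\Phi_i-\Phi_j)x_k,\qquad y_k\doteq(y_k^{i1})_{i\in\mathcal J},\qquad\hat p_k\doteq Rp_k,\qquad\zeta_k\doteq(x_k,\hat p_k),$$
along with $\widehat A\doteq RA^TR^{-1}$ and $\widehat G\doteq R^{-1}G$. By Lemma 3.2, $\|\widehat A-I\|\le h\Lambda$ and $\|\widehat G\|\le1$. Equations (7) become
$$\hat p_{k+1}=\widehat A^{-1}\big(\hat p_k-hR\Phi_1x_k-hy_k^{\sigma_k1}\big),\qquad x_{k+1}=Ax_k+hG\widehat G^T\hat p_{k+1}. \tag{15}$$
Let $\mathcal A$ be the transition matrix of (15) with the term $y_k^{\sigma_k1}$ deleted. Then
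$$\|\mathcal A-I\|\le Ch\Lambda,\qquad|\zeta_{k+1}-\mathcal A\zeta_k|\le Ch|y_k|. \tag{16}$$
Also $|\zeta_k|\le C$, and the linear map $\zeta_k\mapsto y_k$ has norm at most $C$. After scaling $\zeta_k$ and $y_k$ by constants, Lemma 3.3 applies with $\theta=Ch\Lambda$. It divides $\mathcal I$ into $O(d^2)$ *pieces* $[k_0,k_1]$ on which
$$(k_1-k_0)|\Delta y_k|\le\frac a{8\nu^2},\qquad a\doteq|y_{k_0}|+\eta. \tag{17}$$
On a piece with one index, take $\hat\sigma=\sigma$. Fix any other piece, and set $t\doteq h(k_1-k_0)\le c_1/\Lambda$. Note that $|y_k|\le2a$ on this piece.

*2) Comparison with polynomials.* Let $\bar\zeta_k=(\bar x_k,\bar p_k)\doteq\mathcal A^{k-k_0}\zeta_{k_0}$. By (16), $|\zeta_k-\bar\zeta_k|\le Cta$. The state deviation is also small in the dual norm. Indeed, $\xi_k\doteq R^{-1}(x_k-\bar x_k)$ satisfies
$$\xi_{k+1}=\widehat A^T\xi_k+h\widehat G\widehat G^T(\hat p_{k+1}-\bar p_{k+1}),\qquad\xi_{k_0}=0,$$
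so that $|\xi_k|\le Ct^2a$ and $|\Delta\xi_k|\le Chta$. For $i,j\in\mathcal J$,
$$(q_i-q_j)(x_k)-(q_i-q_j)(\bar x_k)=\xi_k^Ty_k^{ij}-\tfrac12\xi_k^TR(\Phi_i-\Phi_j)R\xi_k .$$
By (17), $|\Delta y_k^{ij}|\le ha/t$. Hence the increments of the right-hand side are at most $Chta^2$ in absolute value.

Next, expand $\bar\zeta_k=\sum_b\binom{k-k_0}b(\mathcal A-I)^b\zeta_{k_0}$, where $(k_1-k_0)\|\mathcal A-I\|\le\frac12$. Retaining only the terms $b<6d$ changes $\bar\zeta_k$ by $O(\eta^6)$, and $\Delta\bar\zeta_k$ by $O(h\Lambda\eta^6)$. By (10), $\Lambda\le5\eta^{-2}$, so the latter is $O(h\eta^2/\Lambda)$.

Let $\pi_i(k)$ be the value of $q_i$ at the state component of the truncated sum. This is a polynomial in $k$ of degree at most $12d$. On the piece, for $i,j\in\mathcal J$,
$$|q_i(x_k)-\pi_i(k)|\le Ca, \tag{18}$$
$$\big|\Delta(q_j-q_i)(x_k)-\Delta(\pi_j-\pi_i)(k)\big|\le C\frac h\Lambda\big(c_1a^2+\eta^2\big). \tag{19}$$
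Two cases are now distinguished, by means of a constant $C_1\ge2$ selected in step 4.

*3) The case $a\le C_1\eta$.* Let $\hat\sigma_k$ be the least maximizer of $\pi_i(k)$ over $i\in\mathcal J$. It is determined by the signs of the polynomials $\pi_i-\pi_j$, and so has $O(d)$ constant segments. As $V(x_k)=q_{\sigma_k}(x_k)$ and $\sigma_k\in\mathcal J$, (18) gives (14).

*4) The case $a>C_1\eta$.* The points $y^{i1}_{k_0}$, $i\in\mathcal J$, include the origin and a point of norm at least $a/(2\nu)$. Project them onto the direction of that point, and split them at the largest gap. This partitions $\mathcal J$ into two non-empty groups, with $|y^{ij}_{k_0}|\ge a/(2\nu^2)$ whenever $i$ and $j$ lie in different groups. By (17), $|y_k^{ij}|\ge a/(4\nu^2)$ for such pairs throughout the piece. Call a switch between the groups a *crossing*.

At any switch from $\sigma_k=i$ to $\sigma_{k+1}=j$ in the piece,
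$$(q_j-q_i)(x_k)\le0\le(q_j-q_i)(x_{k+1}).$$
Thus $\Delta(q_j-q_i)(x_k)\ge0$. At a crossing, (12) improves this to $\Delta(q_j-q_i)(x_k)\ge c_2ha^2/\Lambda$ for all large $C_1$, where $c_2>0$ depends only on $\alpha$ and $\nu$. Define $\rho>0$ by $(\nu+1)\rho=c_2ha^2/\Lambda$. Select $c_1$ small and $C_1$ large, so that the right-hand side of (19) is at most $\rho$. Then
$$\Delta(\pi_j-\pi_i)(k)\ge-\rho\ \text{ at a switch }i\to j,\qquad\Delta(\pi_j-\pi_i)(k)\ge\nu\rho\ \text{ at a crossing }i\to j. \tag{20}$$

Divide the piece into $O(d)$ intervals, on each of which every one of the polynomial inequalities in (20), for every pair $(i,j)$, is either always true or always false. Suppose that the same crossing $i\to j$ occurs twice in one such interval. In between, $\sigma$ returns from $j$ to $i$. The switches used in this return contain a path from $j$ to $i$ with at most $\nu-1$ edges, which forms a cycle with $i\to j$. The inequalities (20) for the edges of this cycle hold throughout the interval. Adding them at one index gives $0\ge\nu\rho-(\nu-1)\rho$, a contradiction.

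The piece therefore contains $O(d)$ crossings. They cut it into $O(d)$ intervals, on each of which $\sigma$ takes at most $r-1$ values, and the induction hypothesis applies to these. Over the $O(d^2)$ pieces, the number of segments is at most $Cd^3(Cd^3)^{r-2}$. The constant in (14) does not grow with $r$, as each index incurs the error of step 3 at most once. ∎

## IV. Max-plus fundamental solution and computational method

### A. Size of the fundamental solution

**Theorem 4.1.** *Fix $\alpha$ and $\nu$. For any $\varepsilon\in(0,1/e]$, $h\in(0,1]$ and $K\ge1$, there exists a set $\Sigma$ of signals, depending only on $(\alpha,\nu,\varepsilon,h,K)$, with the following properties, in which $L=\log(1/\varepsilon)$.*

*1) Every signal in $\Sigma$ has at most $CL^{3\nu}$ switches, and $|\Sigma|\le\exp(CL^{3\nu+1})$.*

*2) For every problem satisfying Assumption 2.1, in any dimension, and all $x,z\in\mathbb R^n$,*
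$$0\le\mathrm S_K(x,z)-\max_{\sigma\in\Sigma}\mathrm S_K^\sigma(x,z)\le\varepsilon\,(|x|^2+|z|^2). \tag{21}$$

*Proof:* The left-hand inequality follows from (6). For the right-hand inequality, homogeneity permits the setting of Section III to be adopted. Define the *loss* of a signal $\hat\sigma$ by $h\sum_k(V(x_k)-q_{\hat\sigma_k}(x_k))$. Using the input $w^*$ shows that $\mathrm S_K(x,z)-\mathrm S_K^{\hat\sigma}(x,z)$ is at most this loss.

Let $\mathcal K\doteq\{0\le k<K:\ h\min(k,K-k)<d/\beta\}$. This is a union of at most two intervals, and $h|\mathcal K|\le Cd$. Set $\hat\sigma_k=1$ for $k\notin\mathcal K$. By (8), these indices contribute at most $Ce^{-2d}$ to the loss, whatever the value of $K$. It is now shown that $\hat\sigma$ can be completed with $O(d^{3\nu})$ switches and total loss $O(d\eta)$.

If $h>1/(32d^2)$, then $|\mathcal K|=O(d^3)$, and $\hat\sigma=\sigma$ may be taken on $\mathcal K$. Otherwise, set $N_0\doteq\max(8d^2,\lceil\eta/h\rceil)$ and $N_1\doteq\lfloor1/(4h)\rfloor\ge N_0$. Every $N\in[N_0,N_1]$ satisfies (10).

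For $k\le N_0$, take $\hat\sigma_k=\sigma_k$ if $N_0=8d^2$. If instead $N_0>8d^2$, take $\hat\sigma_k=1$, at a loss of $O(\eta)$. The indices of $\mathcal K$ in $[N_0+1,N_1]$ are covered by the $O(d)$ blocks $[N+1,2N]$ with $N=2^iN_0\le N_1$. The remaining indices are covered by $O(d)$ blocks of at most $N_1$ indices, for which $N=N_1$ is used.

Each block lies in $\{k>N\}$ and has duration at most $\tau=hN$. It therefore splits into $O(\tau\Lambda)=O(d^2)$ windows to which Theorem 3.4 applies with $r=\nu$. This gives $O(d^3\cdot d^{3(\nu-1)})$ segments, and loss $O(d\eta)$ by (14).

It remains to round the switching times. Divide each interval of $\mathcal K$ into consecutive cells of $\lceil\eta/h\rceil$ indices, the last possibly shorter. There are $O(d/\eta)$ cells. Replace $\hat\sigma$ on each cell by its first value there. This does not increase the number of switches. A cell is altered only if it contains a switch and has at least two indices, in which case its duration is at most $2\eta$. The total loss is thus $O(d^{3\nu}2^{-d})$, which is at most $\varepsilon$ for a suitable $d=O(L)$.

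Define $\Sigma$ as the set of all signals that equal $1$ outside $\mathcal K$, are constant on each cell, and have at most $Cd^{3\nu}$ switches. It contains the signal just constructed, and $|\Sigma|\le(Cd/\eta)^{Cd^{3\nu}}=\exp(O(d^{3\nu+1}))$. ∎

### B. Computational method

Each quadratic in (21) can be computed by the doubling technique of [1], [2], [16]. Associate with a segment of a signal the triple $(P,E,\Gamma)$ for which its kernel, with $M=0$, is $\frac12x^TPx+z^TEx+\frac12z^T\Gamma z$. The extremal of a segment of length $k$ satisfies
$$p_0=Px_0+E^Tp_k,\qquad x_k=Ex_0+\Gamma p_k.$$
Eliminating the intermediate state and costate shows that consecutive segments compose according to
$$(P_1,E_1,\Gamma_1)\circledast(P_2,E_2,\Gamma_2)=\big(P_1+E_1^TP_2YE_1,\ \ E_2YE_1,\ \ \Gamma_2+E_2Y\Gamma_1E_2^T\big),$$
where $Y\doteq(I-\Gamma_1P_2)^{-1}$. A final factor $(-M,I,0)$ accounts for $M$. The inverse exists in every case, as a null vector of $I-\Gamma_1P_2$ would yield a non-zero extremal with $x=z=0$, contrary to Lemma 2.3. The resulting method is as follows.

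➊ Form the one-step triples $(h\Phi_j,A,hGG^T)$, $1\le j\le\nu$.

➋ Compute their $\circledast$-powers of orders $2,4,8,\dots$, up to $K$, by doubling.

➌ For each $\sigma\in\Sigma$, assemble every constant segment from the binary expansion of its length.

➍ Compose these segments, followed by $(-M,I,0)$, to obtain $\mathrm S_K^\sigma$.

➎ Evaluate (5) with $\max_{\sigma\in\Sigma}\mathrm S_K^\sigma$ in place of $\mathrm S_K$.

Steps ➊–➍ do not involve the terminal payoff, and require at most
$$n^3\,\log(2K)\,\exp(CL^{3\nu+1}) \tag{22}$$
real arithmetic operations. Step ➎ is a static maximization, as in [1], and its cost depends on $\Psi$. It is a finite maximum where $\Psi$ is a maximum of finitely many basis functions. If $\widehat\Psi(z)=-\infty$ for $|z|>\bar z$, the resulting error in $W_K(x)$ is at most $\varepsilon(|x|^2+\bar z^2)$. With $M=0$, this covers every convex $\Psi$ with Lipschitz constant $\bar z$.

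## V. Infinite horizon linear regulator problems

As Theorem 4.1 is uniform in $h$ and $K$, it extends to the continuous time value function
$$W(x)\doteq\sup_{T>0}\mathcal W_T(x),\qquad\mathcal W_T(x)\doteq\sup_{w\in L^2}\int_0^T\big(V(x_t)-\tfrac12|w_t|^2\big)\,dt,$$
where $\dot x_t=Fx_t+Gw_t$ and $x_0=x$. The stability and gain conditions below are those of [3], [5], specialized to unswitched dynamics.

**Theorem 5.1.** *Suppose that $x^TFx\le-c_A|x|^2$ for all $x$, $\|F\|\le c_F$, $\|G\|\le c_G$ and $0\le\Phi_j\le c_DI$, with $c_A>0$ and $c_Dc_G^2<c_A^2$. For any $\varepsilon\in(0,1/e]$, at most $\exp(CL^{3\nu+1})$ matrices $P_l$ satisfying*
$$\big|W(x)-\max_l\tfrac12x^TP_lx\big|\le\varepsilon|x|^2,\qquad x\in\mathbb R^n,$$
*can be computed in $n^3\exp(CL^{3\nu+1})$ arithmetic operations. Here $C$ depends only on $\nu,c_A,c_F,c_G,c_D$.*

*Proof:* Rescale time so that Assumption 2.1(i) holds. As $\|I+hF\|\le1-h(c_A-h/2)$, Young's inequality bounds the $\ell^2$ gain of (1) by $c_G/(c_A-h/2)$ for small $h$. Hence Assumption 2.1 holds, with one $\alpha$, for all small $h$ and all $K$. Take $\Psi=0$, $M=0$ and $z=0$. As $V\ge0$, extending an input by zeros and applying (8) give
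$$0\le W_{K'}(x)-W_K(x)\le Ce^{-2\beta hK}|x|^2,\qquad K'\ge K. \tag{23}$$

In both discrete and continuous time, the gain condition bounds the payoff by $C|x|^2-c\|w\|^2$, while $w=0$ has non-negative payoff. Only inputs with $\|w\|\le C|x|$ need therefore be considered. Every discrete input is a piecewise constant continuous time input. Conversely, averaging a continuous time input over the sampling intervals does not increase its norm. In either direction, Gronwall's inequality shows that the two trajectories differ by at most $Ce^{CT}\sqrt h\,|x|$ on $[0,T]$. Hence, for $T=hK$,
$$|\mathcal W_T(x)-W_K(x)|\le Ce^{CT}\sqrt h\,|x|^2 .$$
Letting $h\to0$ in (23) gives $0\le W(x)-\mathcal W_T(x)\le Ce^{-2\beta T}|x|^2$.

Now select $T=O(L)$, and then $h$ with $\log(1/h)=O(L)$, so that both errors are at most $\frac\varepsilon3|x|^2$. Apply Theorem 4.1 with accuracy $\varepsilon/3$. The operation count follows from (22), as $\log K=O(L)$. ∎

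## VI. Examples

The first example shows that the bound on switching fails if the dynamics switch. The second is a static estimate, used in the third to show that the form of the bound in Theorem 4.1 is necessary.

### A. Switched dynamics

Consider $\dot x=\pm1$, $x_0=0$, with payoff $-\int_0^1x_t^2\,dt$. The supremum is $0$. A constant segment of length $l$ loses at least $l^3/12$, so a signal with $s$ segments loses at least $1/(12s^2)$. Accuracy $\varepsilon$ thus requires of the order of $\varepsilon^{-1/2}$ switches.

### B. Max-plus approximation of a sum of cubes

**Lemma 6.1.** *Let $g(\vartheta)\doteq\sum_{i=1}^D\vartheta_i^3$. Suppose that $|g-\max_{l\le\mathcal N}Q_l|\le\varepsilon'\le\frac1{16}$ on $[-1,1]^D$, where the $Q_l$ are polynomials of degree at most two. Then $\mathcal N\ge(c/\varepsilon')^{D/6}$, with $c$ an absolute constant.*

*Proof:* For $Q=Q_l$, set $f\doteq g-Q$, so that $f\ge-\varepsilon'$ on $[-1,1]^D$. The sets $\mathcal Z\doteq\{\vartheta\in[-\frac12,\frac12]^D:f(\vartheta)\le\varepsilon'\}$ cover a cube of unit volume. It suffices to show that each non-empty one has volume at most $(C\varepsilon')^{D/6}$.

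For $\vartheta\in\mathcal Z$ and $|v|=\frac12$,
$$v^T(6\operatorname{diag}\vartheta-\nabla^2Q)v=f(\vartheta+v)+f(\vartheta-v)-2f(\vartheta)\ge-\tfrac14 .$$
Hence $\nabla^2Q\le4I$. The matrix $\Upsilon\doteq6I-\nabla^2Q$ then satisfies $\Upsilon\ge I$, and $\nabla^2f\le\Upsilon$ on $[-1,1]^D$. Taylor's inequality at $\vartheta\in\mathcal Z$, applied to all $v$ with $v^T\Upsilon v=\varepsilon'$, gives $|\Upsilon^{-1/2}\nabla f(\vartheta)|\le3\sqrt{\varepsilon'}$.

Let $\chi\doteq\det\nabla^2f$. By Bézout's theorem, the quadratic map $\nabla f$ takes any value at no more than $2^D$ points where $\chi\ne0$. The change of variables formula therefore yields
$$\int_{\mathcal Z}|\chi|\le(12\sqrt{\varepsilon'})^D(\det\Upsilon)^{1/2}.$$
The function $\chi$ is affine in each variable separately, and $\chi(1,\dots,1)=\det\Upsilon$. Every affine function $\lambda$ of one variable satisfies $\int_{-1/2}^{1/2}|\lambda|^{-1/2}\le C|\lambda(1)|^{-1/2}$. Applying this to each variable in turn gives $\int_{\mathcal Z}|\chi|^{-1/2}\le C^D(\det\Upsilon)^{-1/2}$. By Hölder's inequality and $\det\Upsilon\ge1$,
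$$\operatorname{vol}\mathcal Z\le\Big(\int_{\mathcal Z}|\chi|\Big)^{1/3}\Big(\int_{\mathcal Z}|\chi|^{-1/2}\Big)^{2/3}\le(C\varepsilon')^{D/6}.\qquad∎$$

### C. A cascade of frequency multipliers

In the following construction, each additional quadratic is active on a train of short pulses. Chains of integrators turn the pulses into splines. The splines reproduce oscillations $d$ times faster than the pulse train, and these trigger the next quadratic.

**Theorem 6.2.** *Fix $\nu\ge2$. For all sufficiently small $\varepsilon>0$, there exists a problem satisfying Assumption 2.1 with $\alpha=\frac14$, $hK=1$ and $\Psi=0$, for which the following holds. If polynomials $Q_l$ of degree at most two satisfy $|W_K-\max_{l\le\mathcal N}Q_l|\le\varepsilon$ on the unit ball, then*
$$\log\mathcal N\ge L^\nu/(\log L)^C,\qquad L=\log(1/\varepsilon).$$

*Proof:* Let $d$ be a large even integer, and set $s\doteq\nu-1$, $D_j\doteq d^j$ and $D\doteq D_s$. Call a positive number *moderate* if its logarithm is at most $d(\log d)^C$ in absolute value. Write $t=hk\in[0,1]$. The horizon $K=1/h$ is selected last. It is taken so large that replacing sums by integrals, and $h^b\binom kb$ by $t^b/b!$, introduces errors smaller than all those displayed below.

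*1) Nodes and splines.* For $1\le j\le s$, let $\omega_j(t)\doteq\cos(\pi D_jt)$. Its zeros $t_i^j=(i-\frac12)/D_j$, $1\le i\le D_j$, are the *nodes of level $j$*. As $d$ is even, nodes of different levels are at least $1/(2D)$ apart. The functions
$$\lambda_i^j(t)\doteq\frac1{D_j}\Big(1+2\sum_{l=1}^{D_j-1}\cos(\pi lt_i^j)\cos(\pi lt)\Big)$$
equal $1$ at $t_i^j$ and vanish at the other nodes of level $j$. A *target of level $j$* is a function $\sum_{l=0}^{2D_j}c_l\cos(\pi lt)$ with $\sum|c_l|\le2$. Examples are $\lambda_i^j$, $\omega_j\lambda_i^j$, $\omega_j^2$, and $\delta^2-\omega_j^2$ for $0<\delta<1$.

Set $\delta_s\doteq e^{-d}$ and, for $j=s-1,\dots,0$,
$$r_j\doteq\lceil40d+5\log_2(1/\delta_{j+1})\rceil,\qquad\Xi_j\doteq(r_jD)^{3r_j},\qquad\delta_j\doteq\delta_{j+1}^5/\Xi_j .$$
All $\delta_j$ and $\Xi_j$ are moderate, and $r_0$ is the largest $r_j$.

The nodes of level $j$ (none for $j=0$) divide $[0,1]$ into cells of length between $1/(2D_j)$ and $1/D_j$. Interpolate a target $f$ of level $j+1$ at $r_j+1$ points of each cell, including the endpoints. The error is at most $2(2\pi d)^{r_j+1}/(r_j+1)!\le\delta_{j+1}^5$. The interpolant is continuous, and so has the form
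$$\sum_{b=0}^{r_j}c_b\frac{t^b}{b!}+\sum_i\sum_{b=1}^{r_j}c_{ib}\frac{(t-t_i^j)_+^b}{b!}. \tag{24}$$
Its coefficients are derivatives, or jumps of derivatives. By Markov's inequality, their absolute values sum to at most $\Xi_j$.

*2) The regulator.* The state consists of a constant vector $\xi\in\mathbb R^D$ and blocks $X^0,\dots,X^{s-1}$. The matrices $F,G$ are those of the continuous time system
$$\dot X_0^0=0,\qquad\dot X_b^0=X^0_{b-1}\quad(1\le b\le r_0),$$
$$\dot X^j_{i1}=w_i^j,\qquad\dot X^j_{ib}=X^j_{i,b-1}\quad(1\le j<s,\ 1\le i\le D_j,\ 2\le b\le r_j),$$
with $G=0$ if $s=1$. Consider the initial states $x(\xi)$ with $\xi\in[1,3]^D$, $X_0^0=1$, and all other entries zero. Then $|x(\xi)|^2\le10D$ and $X_b^0=t^b/b!$.

Weights $\kappa_j>0$ are selected below. Set $a_0\doteq1$ and $a_j\doteq2\kappa_j\arcsin(\delta_j)/(\pi D_j)$. For a target $f$ of level $j+1$ with coefficients as in (24), define the linear function of the state
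$$\ell_f\doteq\sum_bc_bX_b^0+\sum_{i,b}c_{ib}\big(X_b^0-X^j_{ib}/a_j\big).$$
The $\nu$ quadratic forms are $q_\nu\doteq0$ and
$$q_j\doteq\kappa_j\Big(X_0^0\,\ell_{\delta_j^2-\omega_j^2}+\sum_iX^j_{i1}\,\ell_{\lambda_i^j}\Big)\quad(1\le j<s),\qquad q_s\doteq\kappa_s\Big(\delta_s\sum_i\xi_i\,\ell_{\omega_s\lambda_i^s}-X_0^0\,\ell_{\omega_s^2}\Big),$$
where the targets in $q_j$ are regarded as having level $j$. The ratio $\|\Phi_j\|/\kappa_j$ depends only on earlier weights. Moderate weights can thus be selected in turn so that
$$\max(\kappa_j,\|\Phi_j\|)\le a_{j-1}\delta_{j-1}^5,\qquad1\le j\le s. \tag{25}$$
Here $\|F\|,\|G\|\le1$, $\|A^k\|\le e$ and $\|\Phi_j\|\le\frac1{20}$. Assumption 2.1 follows with $\alpha=\frac14$.

*3) Optimal trajectories.* Fix an optimal signal $\sigma$ and its extremal from $x(\xi)$. By Lemmas 2.3 and 3.1, $|x_k|\le C\sqrt D$ and $q_{\sigma_k}(x_k)=V(x_k)$. It is claimed that, for $1\le j\le s$,
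$$|\ell_f(x_k)-f(t)|\le\delta_j^4\quad\text{for every target }f\text{ of level }j. \tag{26}$$
For $j=1$, this follows from the interpolation estimate. Suppose that it holds up to level $j<s$.

In (7), the costate of block $X^j$ is forced only when $\sigma_k\in\{j,j+1\}$. By (25), the forcing due to $q_{j+1}$ is $O(\sqrt D\,a_j\delta_j^5)$. Solving (7) for this block gives
$$X^j_{ib}(t)=\kappa_j\int_{\{\sigma=j\}}\mathcal G_b(t,t')\big(\lambda_i^j(t')+O(\delta_j^4)\big)\,dt'+O(a_j\delta_j),\qquad\mathcal G_b(t,t')\doteq\frac{t^b-(t-t')_+^b}{b!}. \tag{27}$$
The kernel $\mathcal G_b$ is bounded by $1$, and is $1$-Lipschitz in $t'$. In particular $X^j_{i1}=O(\kappa_j)$, so that (25) and (26) yield
$$q_j(x_k)=\kappa_j\big(\delta_j^2-\omega_j(t)^2+O(\delta_j^4)\big). \tag{28}$$
The same formula holds at the earlier levels.

The sets $\{|\omega_i|\le7D\delta_i\}$, $1\le i\le s$, are disjoint, as nodes of different levels are separated. So the earlier quadratics are negative wherever $q_j\ge0$. By (25), the later ones are at most $\kappa_j\delta_j^4$ in absolute value. Consequently $\{\sigma=j\}$ coincides with $\{|\omega_j|\le\delta_j\}$, up to a set of measure $O(\delta_j^3)$.

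The latter set consists of $D_j$ intervals of length $a_j/\kappa_j$, centred at the nodes of level $j$. On each, $\lambda_i^j$ is within $O(\delta_j)$ of its value at the node. Hence (27) gives
$$X^j_{ib}(t)/a_j=\mathcal G_b(t,t_i^j)+O(D\delta_j).$$
For a target $f$ of level $j+1$, $\ell_f$ therefore equals (24) up to $O(\Xi_jD\delta_j)=O(D\delta_{j+1}^5)$. This proves (26) at level $j+1$, for large $d$.

*4) The value function.* Write $\delta=\delta_s$, $\omega=\omega_s$, and $\varphi_\xi\doteq\sum_i\xi_i\lambda_i^s$, so that $|\varphi_\xi|\le6D$. Take the optimal input for $x(\xi')$, and apply it from $x(\xi)$, where $\xi,\xi'\in[1,3]^D$. The blocks $X^j$ are unaffected by this change of initial state, so (26) and (28) remain valid. In particular,
$$q_s=\kappa_s\big(\omega(\delta\varphi_\xi-\omega)+O(\delta^4)\big).$$
This is positive only where $|\omega|\le7D\delta$, and there $q_1,\dots,q_{s-1}$ are negative. Along the trajectory, $V$ is thus the sum of $(q_s)_+$ and a term that does not involve $\xi$.

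On the part of $\{|\omega|\le7D\delta\}$ around the $i$th node, $\varphi_\xi=\xi_i+O(D^2\delta)$. Using $\omega$ as the variable of integration there,
$$\int_0^1(q_s)_+\,dt=\mu\Big(\sum_i\xi_i^3+O(D^3\delta)\Big),\qquad\mu\doteq\frac{\kappa_s\delta^3}{6\pi D}.$$
It follows that $W_K(x(\xi))-W_K(x(\xi'))\ge\mu\big(\sum_i\xi_i^3-\sum_i\xi_i'^3-O(D^3\delta)\big)$. Exchanging $\xi$ and $\xi'$ gives
$$W_K(x(\xi))=\text{const}+\mu\Big(\sum_i\xi_i^3+O(D^3\delta)\Big).$$

Suppose that $10D\varepsilon\le\mu\delta$. By homogeneity, the assumed approximation yields one with error $10D\varepsilon$ on the ball of radius $\sqrt{10D}$. Restrict it to the states $x(\xi)$, substitute $\xi_i=2+\vartheta_i$, and absorb the terms of degree at most two into the quadratics. Lemma 6.1 then applies with $\varepsilon'=O(D^3e^{-d})$, and gives
$$\log\mathcal N\ge Dd/7=d^\nu/7.$$
As $\mu\delta/(10D)$ is moderate, the condition on $\varepsilon$ holds if $d$ is the largest even integer below $L/(\log L)^C$, for a suitable $C$. ∎

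## VII. Conclusions

A max-plus fundamental solution has been constructed for linear regulator problems whose running payoff is a maximum of a fixed number $\nu\ge2$ of quadratic forms, subject to uniform norm, stability and gain conditions. Let $\mathcal N(\varepsilon)$ be the number of quadratics required for accuracy $\varepsilon$, in the worst case over all dimensions, horizons and sampling periods, with $\alpha\le\frac14$ fixed. Theorems 4.1 and 6.2 show that
$$\big(\log\tfrac1\varepsilon\big)^{\nu-o(1)}\ \le\ \log\mathcal N(\varepsilon)\ \le\ C\big(\log\tfrac1\varepsilon\big)^{3\nu+1}.$$
The upper bound is attained by a list of signals that does not depend on the system matrices, and each kernel on the list is computed by time index doubling. The exact power between $\nu$ and $3\nu+1$ remains open. The lower bound concerns representation by a maximum of quadratics, and does not exclude faster evaluation of the value function at a single state.

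## References

[1] H. Zhang and P. M. Dower, "A max-plus based fundamental solution for a class of discrete time linear regulator problems," arXiv:1306.5060, 2013.

[2] W. M. McEneaney, "A new fundamental solution for differential Riccati equations arising in control," *Automatica*, vol. 44, 2008.

[3] W. M. McEneaney, "A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs," *SIAM J. Control Optim.*, vol. 46, 2007.

[4] W. M. McEneaney and L. J. Kluberg, "Convergence rate for a curse-of-dimensionality-free method for a class of HJB PDEs," *SIAM J. Control Optim.*, vol. 48, 2009.

[5] Z. Qu, "Contraction of Riccati flows applied to the convergence analysis of a max-plus curse of dimensionality free method," *SIAM J. Control Optim.*, vol. 52, 2014; arXiv:1301.4777.

[6] S. Gaubert, W. M. McEneaney and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms," *Proc. IEEE CDC-ECC*, 2011; arXiv:1109.5241.

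[7] S. Gaubert and N. Stott, "Tropical Kraus maps for optimal control of switched systems," arXiv:1706.04471, 2017.

[8] L. Ninite, A. Banse, G. O. Berger and R. M. Jungers, "A path-complete approach for optimal control of switched systems," arXiv:2602.04310, 2026.

[9] H. J. Sussmann, "A bang-bang theorem with bounds on the number of switchings," *SIAM J. Control Optim.*, vol. 17, 1979.

[10] A. A. Agrachev and R. V. Gamkrelidze, "Symplectic geometry for optimal control," in *Nonlinear Controllability and Optimal Control*, Marcel Dekker, 1990.

[11] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, 1922.

[12] A. Khovanskii and S. Yakovenko, "Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$," *J. Dynam. Control Systems*, vol. 2, 1996.

[13] D. Novikov and S. Yakovenko, "Rolle models in the real and complex world," arXiv:2302.03513, 2023.

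[14] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[16] B. D. O. Anderson, "Second-order convergent algorithms for the steady-state Riccati equation," *Int. J. Control*, vol. 28, 1978.
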